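\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\Sc}{\mathcal S}
\newcommand{\N}{\mathcal N}
\newcommand{\Le}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\LARGE\bf Resilient Formation Control with Bounded Inputs\\ in Nearly Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast single integrators with speed bound $u_M$ can reach a formation about stationary leaders when each has up to $F$ Byzantine in-neighbors. On a Resilient Directed Acyclic Graph (RDAG) with parameter $2F+1$, for any bound $R$ on the initial errors and any deadline $T>R/u_M$, we give a feedback that achieves exact formation by time $T$. It is continuous in the relative positions and has no memory. It uses a common clock and each agent's layer index, and its gains are exponential in the depth. Neither $2F+1$ nor $R/u_M$ can be lowered. The settling time does not grow with the depth or the dimension, and convergence is global. In discrete time, with exact arithmetic and a start-up delay that depends only on the graph, a memoryless law brings each agent into formation in nearly its own minimum time. This law applies to digraphs with cycles, under a condition that is necessary for memoryless laws that keep a formation at rest.
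\end{abstract}

\section{Introduction}

Networks of vehicles must often take up a formation although some of their members are faulty or hostile. When speeds are limited, a designer needs to know both how much redundancy this requires and how long it takes. If the largest initial error is $E$ and the speed bound is $u_M$, no controller can finish before $E/u_M$. This time would be attained if every agent knew its destination. Here an agent sees only the relative positions of its neighbors, which may be far from formation or may be lying.

Usevitch, Garg and Panagou \cite{UGP} proved finite-time convergence with bounded inputs against $F$-local adversaries on RDAGs with parameter $3F+1$. Their bound on the settling time is a sum with one term for each layer of the graph. In discrete time they proved exponential convergence.

For scalar states, weaker graph conditions have since been obtained with variants of the W-MSR algorithm \cite{LeBlanc}. Strong $(2F+1)$-robustness gives asymptotic leader following \cite{UP19}. Yuan and Ishii \cite{YI24} found the exact condition for such algorithms, which is closely related to the one for certified propagation \cite{Tseng}. Moving leaders are treated in \cite{Rezaee,YI25}. A sign-based protocol reaches leaderless scalar consensus in finite time at a rate independent of the graph \cite{UP20}.

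These results leave the minimum time in $\R^d$ undetermined. If one scalar protocol is run independently in each coordinate, a Euclidean speed bound leaves only $u_M/\sqrt d$ for each, and an error along an axis takes time at least $\sqrt d\,E/u_M$. Vector protocols steer toward a point that is certain to lie in the convex hull of behaving agents \cite{Park,Yan}. We show that this can lose a factor equal to the depth of the graph. Without adversaries, settling times independent of the graph are known when agents store their initial errors and track a time base generator \cite{Colunga}, or when each knows its own target \cite{Purswani}. We know of no earlier memoryless relative-position feedback that approaches $E/u_M$ on graphs of arbitrary depth under a Euclidean speed bound in dimension $d\ge2$, even for $F=0$.

This paper makes four contributions. (i) On RDAGs with parameter $2F+1$ we give a time-varying memoryless feedback, continuous in the measurements, that meets a chosen deadline $T$ whenever $E\le(1-\eps)u_MT$. The margin $\eps>0$ is arbitrarily small, and the agents move almost in straight lines. (ii) For small $\eps$, the same feedback converges from every initial state by time $\max\{T,9E/u_M\}$. (iii) In discrete time we give a memoryless law for all digraphs that satisfy the one-hop condition of \cite{YI24}. After a start-up delay, it brings each agent into formation in nearly its own minimum time. (iv) We show that the graph conditions and the time $E/u_M$ cannot be improved, in the senses made precise in Theorems \ref{thm:disc} and \ref{thm:sharp}, and we prove the lower bound for convex hull methods.

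These guarantees have a cost. Our agents share a clock and coordinate axes, and measurements are exact. Unlike the law of \cite{UGP}, the continuous-time law uses each agent's layer index and the depth of the graph, and its gains are exponential in the depth. The discrete-time law uses agent labels and exact arithmetic, and on general digraphs its start-up delay is factorial in the number of agents.

Section \ref{sec:model} states the problem. Sections \ref{sec:cont} and \ref{sec:disc} treat continuous and discrete time. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:ex} an example, and Section \ref{sec:conc} the conclusion.

\section{Modeling and Problem Formulation}\label{sec:model}

\subsection{Notation}
The network is a digraph $\D=(\V,\mathcal E)$ without self-loops, with $\V=\{1,\dots,n\}$. The in-neighbors of $i$ form the set $\V_i$. We fix a $p$-norm $\nrm\cdot$ on $\R^d$, $1\le p\le\infty$, so that
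\[
|x|_\infty\le\nrm x\le|x|_1\le d|x|_\infty .
\]
Coordinates are written $x^c$. The Euclidean projection onto the ball $\{\nrm u\le1\}$ is $\Pi$. For $p=2$ it is the usual radial saturation. Scalar functions and the median act on vectors coordinate by coordinate. The median of an even number of values is the mean of the middle two.

\subsection{Problem Definition}
We use the model of \cite{UGP}. Agent $i$ has position $p_i\in\R^d$ and a constant formation offset $\xi_i$, and $\tau_i=p_i-\xi_i$. The leaders form a set $\Le$, and the other agents are \emph{followers}. An unknown set $\A$ of adversaries, which may contain leaders, is \emph{$F$-local}: $|\V_i\cap\A|\le F$ for all $i\notin\A$. Agents outside $\A$ are \emph{behaving}, and those in $\N=\V\setminus(\Le\cup\A)$ are \emph{normal}. Behaving leaders hold $\tau_i=\tau_L$, a point unknown to the followers. Normal agents obey
\[
\dot\tau_i=u_i\quad\text{or}\quad \tau_i[t+1]=\tau_i[t]+u_i[t],
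\]
with $\nrm{u_i}\le u_M$. We write
\[
e_i=\tau_i-\tau_L,\qquad E=\max_{i\in\N}\nrm{e_i(0)}.
\]
The network is \emph{in formation} when $e_i=0$ for all $i\in\N$.

Agent $i$ measures $y_i=(y_{ij})_{j\in\V_i}$. If $j$ is behaving, then $y_{ij}=\tau_j-\tau_i$. If $j\in\A$, then $y_{ij}$ is an arbitrary measurable signal, which may differ between receivers and need not be continuous. A \emph{controller} determines $u_i$ causally from $y_i$. It is \emph{memoryless} if $u_i(t)$ is a function of $t$ and $y_i(t)$ alone. Continuous-time solutions are absolutely continuous and satisfy the equations almost everywhere.

\subsection{Graph Theoretical Conditions}
\begin{define}[after \cite{UGP}]
$\D$ is an \emph{RDAG with parameter $r$ and depth $m$} if $\V$ is partitioned into layers $\Sc_0=\Le,\Sc_1,\dots,\Sc_m$, $m\ge1$, such that each $i\in\Sc_\ell$ with $\ell\ge1$ has at least $r$ in-neighbors, all in $\Sc_0\cup\dots\cup\Sc_{\ell-1}$.
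\end{define}

The in-degree bound is the form in which $r$ enters the proofs of \cite{UGP}. We write $\ell_i$ for the layer of $i$. A digraph that is strongly $r$-robust with respect to $\Le$ contains a spanning RDAG with parameter $r$ \cite{Mitra}. Results for RDAGs apply to it once the other edges are discarded.

\begin{define}[{\cite{YI24}, one hop}]\label{def:rf}
$\D$ is an \emph{$(F+1)$-robust following graph} if, for every $F$-local $\A$, each nonempty $S\subseteq\V\setminus(\Le\cup\A)$ contains an agent with at least $F+1$ in-neighbors outside $S\cup\A$.
\end{define}

Every RDAG with parameter $2F+1$ has this property: take an agent of $S$ in the lowest layer that meets $S$. The property forces $|\V_i|\ge2F+1$ for each follower $i$: take $S=\{i\}$ and let $\A$ consist of $\min\{F,|\V_i|\}$ of its in-neighbors.

\section{Continuous-time System}\label{sec:cont}

In this section $\D$ is an RDAG with parameter $2F+1$ and depth $m$, and $\A$ is $F$-local.

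\subsection{Filtering Algorithm and Control Law}
Our filter is the median, which was used for resilient consensus in \cite{Zhang}. We need two of its properties.

\begin{lemma}\label{lem:med}
Let $\mu$ be the median of $a_1,\dots,a_k\in\R$, where $k\ge2F+1$. Let $H$ contain all but at most $F$ of the indices. Then $\min_{j\in H}a_j\le\mu\le\max_{j\in H}a_j$, and for every $a\in\R$,
\begin{equation}\label{eq:med}
|\mu-a|\le\frac{2(F+1)}{k}\sum_{j\in H}|a_j-a|.
\end{equation}
\end{lemma}
\begin{proof}
Put $h=\lceil k/2\rceil\ge F+1$. At least $h-F\ge1$ indices in $H$ have $a_j\ge\mu$, and at least $h-F$ have $a_j\le\mu$. This gives the first claim. It also shows that the sum is at least $(h-F)|\mu-a|$. Finally, $h-F\ge h/(F+1)\ge k/(2(F+1))$.
\end{proof}

Choose a deadline $T>0$ and a margin $\eps\in(0,1/2]$. Define
\begin{gather*}
b=1-\frac\eps4,\qquad \sigma=\frac{\eps}{8md},\qquad t_c=b(1-\sigma),\\
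s(t)=1-\frac tb,\quad C=\frac{8d(F+1)}{\eps},\quad
\omega=\frac{8d(2C)^m}{\sigma\eps}.
\end{gather*}
Thus $s$ decreases from $1$ to $\sigma$ on $[0,t_c]$. Let
\[
\psi(a)=d^{-1}\sign(a)\min\{1,\sqrt{|a|/\sigma}\}.
\]
The normalized law for an agent $i\in\Sc_\ell$ has two stages. For $0\le t<t_c$ it is
\begin{equation}\label{eq:stage1}
\phi_\ell(t,y_i)=\Pi\Big(\omega\med_{j\in\V_i}\sin\frac{2^\ell\omega\,y_{ij}}{s(t)}\Big),
\end{equation}
and for $t_c\le t<1$ it is
\begin{equation}\label{eq:stage2}
\phi_\ell(t,y_i)=\psi\Big(\med_{j\in\V_i}y_{ij}\Big).
\end{equation}
It is repeated on epochs $\nu=0,1,\dots$ of length $T_\nu=4^\nu T$, which start at $t_\nu=(T_\nu-T)/3$. For $t_\nu\le t<t_{\nu+1}$,
\begin{equation}\label{eq:law}
u_i(t)=u_M\,\phi_{\ell_i}\Big(\frac{t-t_\nu}{T_\nu},\frac{y_i(t)}{u_MT_\nu}\Big).
\end{equation}
Clearly $\nrm{u_i}\le u_M$. The law is bounded, continuous in $y_i$ and piecewise continuous in $t$. Solutions therefore exist for all time by Carath\'eodory's theorem. Our estimates hold along every solution, so they also cover attacks that depend on the state.

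The idea of \eqref{eq:stage1} is that an agent does not pursue its neighbors. It agrees with them only modulo a fine lattice whose spacing is proportional to $s(t)$. The leaders pin this lattice at $\tau_L$. As the lattice shrinks, it carries all layers toward $\tau_L$ at once, although no follower has computed where that point is.

There is one obstacle. An agent may linger near the unstable phase $\pi$ instead of the stable phase $0$, and may leave it at any time. We therefore double the frequency from each layer to the next, so that later layers see these two phases as the same. We then bound the phase errors in integral rather than pointwise.

Sinusoidal coupling comes from the Kuramoto model (see \cite{Sarlette}), and doubling to remove an ambiguity of $\pi$ is familiar from carrier recovery. A common contraction profile appears in \cite{Colunga}, where it multiplies stored initial errors. The fractional power in \eqref{eq:stage2} is standard \cite{WangXiao,UGP}.

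\subsection{Convergence Analysis}
Rescaling time by $T_\nu$ and length by $u_MT_\nu$ turns each epoch into the system $\dot e_i=u_i=\phi_{\ell_i}(t,y_i)$ on $[0,1]$. Lemmas \ref{lem:one}--\ref{lem:end} concern this system. For a behaving agent $j$ and $t\le t_c$, set
\[
x_j=e_j/s,\qquad g_j=\sin(2^{\ell_j}\omega x_j).
\]
Both vanish for behaving leaders. For normal agents,
\begin{equation}\label{eq:x}
s\dot x_i=u_i+x_i/b .
\end{equation}
Our aim is to show that $x_i$ hardly moves. We begin with a single agent.

\begin{lemma}\label{lem:one}
Let $t_*\in(0,t_c]$, and for behaving $j$ put $I_j=2^{-\ell_j}\int_0^{t_*}|g_j|_1\,dt$. Suppose that a normal agent $i\in\Sc_\ell$ has $\nrm{x_i}\le1-3\eps/4$ on $[0,t_*]$. Then
\begin{align}
I_i&\le C\Big(\frac d{4\omega}+\max_{j\in\V_i\setminus\A}I_j\Big),\label{eq:rec}\\
\nrm{x_i(t_*)-x_i(0)}&\le\frac{\pi d}{2\omega}+\frac{\pi2^\ell}{\sigma}I_i.\label{eq:drift}
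\end{align}
\end{lemma}
\begin{proof}
All time integrals are over $[0,t_*]$. Write $\theta=2^\ell\omega x_i$, so that $g_i=\sin\theta$. Let $z$ be the median in \eqref{eq:stage1}, so that $u_i=\Pi(\omega z)$, and put $\eta=z+g_i$.

\emph{Step 1: the filter error.} A behaving in-neighbor $j$ contributes $\sin(2^\ell\omega x_j-\theta)$ to the median. For real $a,a'$ and integers $k\ge1$ we have $|\sin(a-a')+\sin a'|\le2|\sin(a/2)|$ and $|\sin ka|\le k|\sin a|$. Since $\ell_j\le\ell-1$, these give
\begin{align*}
|\sin(2^\ell\omega x_j^c-\theta^c)+g_i^c|
&\le2|\sin(2^{\ell-1}\omega x_j^c)|\\
&\le2^{\ell-\ell_j}|g_j^c|.
\end{align*}
Apply \eqref{eq:med} with $H=\V_i\setminus\A$ and $a=-g_i^c$, sum over $c$, and integrate. The result is
\begin{equation}\label{eq:eta}
\int|\eta|_1\,dt\le2(F+1)\,2^\ell\max_{j\in\V_i\setminus\A}I_j.
\end{equation}

\emph{Step 2: dissipation under saturation.} We have
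\[
\nrm{x_i/b}\le\frac{1-3\eps/4}{1-\eps/4}\le1-\frac\eps2 .
\]
Hence the comparison input
\[
v=-\frac{x_i}b-\frac\eps{2d}\sign(g_i)
\]
satisfies $\nrm v\le1$. The projection inequality $(\omega z-u_i)^T(v-u_i)\le0$ gives
\[
\omega z^T(v-u_i)\le u_i^T(v-u_i)\le|v|_2^2/4\le d/4 .
\]
Since $g_i=\eta-z$ and $|u_i-v|_\infty\le2$, it follows that
\[
g_i^T(u_i-v)\le2|\eta|_1+\frac d{4\omega}.
\]
Also $g_i^T(v+x_i/b)=-\frac\eps{2d}|g_i|_1$. Let $V=\sum_c(1-\cos\theta^c)$, which lies in $[0,2d]$. By \eqref{eq:x}, almost everywhere,
\begin{equation}\label{eq:diss}
\frac{s\dot V}{2^\ell\omega}=g_i^T\Big(u_i+\frac{x_i}b\Big)
\le-\frac\eps{2d}|g_i|_1+2|\eta|_1+\frac d{4\omega}.
\end{equation}
Integration by parts gives
\[
\int s\dot V\,dt=s(t_*)V(t_*)-V(0)+\frac1b\int V\,dt\ge-2d.
\]
Integrating \eqref{eq:diss}, with $\ell\ge1$ and $t_*\le1$, we obtain
\[
\frac\eps{2d}\int|g_i|_1\,dt\le\frac{5d}{4\omega}+2\int|\eta|_1\,dt .
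\]
Multiply by $2^{-\ell}\cdot2d/\eps$ and use \eqref{eq:eta}. This gives $I_i\le2d^2/(\eps\omega)+C\max_jI_j$, which implies \eqref{eq:rec}.

\emph{Step 3: drift.} Let $G(a)=\int_0^a|\sin a'|\,da'$. It increases by $2$ on every interval of length $\pi$. By \eqref{eq:x}, $|\dot\theta^c|\le2^{\ell+1}\omega/\sigma$. Therefore
\begin{align*}
\frac2\pi|\theta^c(t_*)-\theta^c(0)|-2
&\le|G(\theta^c(t_*))-G(\theta^c(0))|\\
&\le\frac{2^{\ell+1}\omega}\sigma\int|g_i^c|\,dt .
\end{align*}
Equivalently,
\[
|x_i^c(t_*)-x_i^c(0)|\le\frac{\pi}{2^\ell\omega}+\frac\pi\sigma\int|g_i^c|\,dt.
\]
Summing over $c$ proves \eqref{eq:drift}.
\end{proof}

Next we apply this estimate to all layers on the same time interval.

\begin{lemma}\label{lem:all}
If $E\le1-\eps$, then $\nrm{x_i(t)-e_i(0)}<\eps/4$ for all $i\in\N$ and $t\in[0,t_c]$.
\end{lemma}
\begin{proof}
Note that $x_i(0)=e_i(0)$. If the claim fails, there is a first time $t_*\in(0,t_c]$ at which one of these distances equals $\eps/4$. Lemma \ref{lem:one} then applies to every normal agent. Behaving leaders have $I_j=0$, and $C\ge16$. Induction on $\ell$ in \eqref{eq:rec} gives
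\[
I_i\le\frac d{4\omega}(C+\dots+C^\ell)\le\frac{dC^\ell}{2\omega},
\qquad i\in\Sc_\ell\cap\N.
\]
By \eqref{eq:drift} and $(2C)^m/\sigma\ge32$, every normal agent satisfies
\begin{align*}
\nrm{x_i(t_*)-e_i(0)}&\le\frac{\pi d}{2\omega}\Big(1+\frac{(2C)^m}\sigma\Big)\\
&<\frac{2d(2C)^m}{\sigma\omega}=\frac\eps4 .
\end{align*}
This contradicts the choice of $t_*$.
\end{proof}

The second stage removes the small error that remains.

\begin{lemma}\label{lem:end}
If $|e_i(t_c)|_\infty\le\sigma$ for all $i\in\N$, then this bound holds on $[t_c,1]$, and $e_i(1)=0$ for all $i\in\N$. Moreover, if $E=0$, the network stays in formation on $[0,1]$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:med}, on $[t_c,1]$ we have $\dot e_i^c=\psi(a(t)-e_i^c)$, where $a(t)$ lies between the least and the greatest $e_j^c$ over $j\in\V_i\setminus\A$. We show by induction that the behaving agents of layer $\ell$ keep the bound and have $e_i=0$ from time $t_c+2d\sigma\ell$ on. This is trivial for $\ell=0$.

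If it holds for the earlier layers, then $|a(t)|\le\sigma$, so $e_i^c$ cannot leave $[-\sigma,\sigma]$. From time $t_c+2d\sigma(\ell-1)$ on we have $a(t)=0$. Then $\sqrt{|e_i^c|}$ decreases at rate $1/(2d\sqrt\sigma)$ whenever it is positive. It reaches zero within time $2d\sigma$ and stays there. The first claim follows because $2d\sigma m=\eps/4\le1-t_c$.

Now let $E=0$, and suppose the behaving in-neighbors of $i$ stay at $\tau_L$. By Lemma \ref{lem:med}, $\dot e_i=\Pi(-\omega\sin(2^{\ell_i}\omega e_i/s))$ on $[0,t_c]$. This equation is Lipschitz in $e_i$, so $e_i$ remains zero. On $[t_c,1]$ each $|e_i^c|$ is nonincreasing. Induction on the layers finishes the proof.
\end{proof}

We can now state the main result in the original units.

\begin{theorem}\label{thm:main}
Let $\D$ be an RDAG with parameter $2F+1$, let $\A$ be $F$-local, and let $T>0$ and $\eps\in(0,1/2]$. Every solution under \eqref{eq:law} has $\nrm{u_i}\le u_M$ and the following properties.

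(a) If $E\le(1-\eps)u_MT$, the network is in formation for all $t\ge T$. In addition, for $i\in\N$ and $t\in[0,T]$,
\begin{equation}\label{eq:tube}
\nrm{e_i(t)-(1-t/T)e_i(0)}\le\eps u_MT/2 .
\end{equation}

(b) For arbitrary $E$, the network is in formation for all
\[
t\ge\max\Big\{T,\ \frac{16}{2-3\eps}\,\frac E{u_M}\Big\}.
\]
\end{theorem}
\begin{proof}
(a) In the normalized first epoch, $E\le1-\eps$. Lemma \ref{lem:all} gives $\nrm{e_i(t_c)}=\sigma\nrm{x_i(t_c)}\le\sigma$. By Lemma \ref{lem:end}, formation holds at the end of this epoch and throughout all later ones.

For $t\le t_c$ we have $\nrm{e_i(t)-s(t)e_i(0)}\le\eps/4$ and $|s(t)-(1-t)|\le\eps/4$. For $t_c\le t\le1$ we have $\nrm{e_i(t)}\le d\sigma\le\eps/8$ and $1-t\le\eps/4+\sigma\le3\eps/8$. Since $\nrm{e_i(0)}\le1$, both cases give \eqref{eq:tube}.

(b) By the speed bound, the errors at time $t_\nu$ are at most $E+u_MT_\nu/3$. The proof of (a) therefore applies to epoch $\nu$ whenever $E\le(2/3-\eps)u_MT_\nu$. Take the least such $\nu$. Formation holds from $t_{\nu+1}$ on. If $\nu=0$, this time is $T$. Otherwise $u_MT_{\nu-1}<3E/(2-3\eps)$, and $t_{\nu+1}<16T_{\nu-1}/3$ gives the claim.
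\end{proof}

For $\eps\le2/27$ the constant in (b) is at most $9$. Under the hypothesis of (a), the distance between two behaving agents stays within $\eps u_MT$ of its value under uniform straight-line motion. If that motion has a larger clearance, no attack can make behaving agents collide with each other.

\section{Discrete-time System}\label{sec:disc}

Theorem \ref{thm:main} uses known layers, and it is nearly optimal only when $T$ is matched to $E$. Both restrictions can be removed in discrete time if discontinuous laws are allowed. The law below stores information in the fine structure of positions, an idea known from oblivious robots \cite{DiLuna}.

\subsection{Filtering Algorithm and Control Law}
Let $\D$ be an $(F+1)$-robust following graph. At step $t$, follower $i$ listens to a set $W_i[t]$ of $2F+1$ in-neighbors, according to a schedule of period $N$.
\begin{itemize}
\item On an RDAG with parameter $2F+1$ and depth $m$, take any constant sets and $N=m$.
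\item In general, run through all orderings of $\V$, keeping each for $n$ steps. Let $W_i[t]$ be the first $2F+1$ in-neighbors of $i$ in the current ordering. Here $N=n\cdot n!$, and no knowledge of the topology is needed.
\end{itemize}

Fix $\eps\in(0,1/2]$ and numbers $\delta_0,\dots,\delta_n\in(0,\eps u_M/(Nd)]$ that are linearly independent over $\mathbb Q$. Write $\lfloor a\rceil=\lfloor a+1/2\rfloor$. For $0\le t<N$, let
\begin{equation}\label{eq:snap}
u_i[t]=\med_{j\in W_i[t]}\big(y_{ij}-\delta_0\lfloor y_{ij}/\delta_0\rceil\big).
\end{equation}
For $t\ge N$, agent $i$ writes each measurement as
\[
y_{ij}=\delta_0k_{ij}+\delta_ja'_{ij}-\delta_ia_{ij},
\qquad k_{ij},a_{ij},a'_{ij}\in\Z^d.
\]
There is at most one such representation. If there is none, it sets $k_{ij}=a_{ij}=0$. It then applies
\begin{align}
q_i&=\delta_0\med_{j\in W_i[t]}k_{ij}-\delta_i\med_{j\in W_i[t]}a_{ij},\nonumber\\
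u_i[t]&=q_i-\delta_i\lfloor(q_i-v_i)/\delta_i\rceil.\label{eq:fly}
\end{align}
Here $v_i=0$ for $t<2N$. For $t\ge2N$, $v_i$ is $q_i$, scaled down if necessary to norm $(1-\eps/2)u_M$. At every step,
\begin{equation}\label{eq:round}
\nrm{u_i[t]-v_i}\le\eps u_M/(2N),
\end{equation}
so the input bound holds.

\subsection{Convergence Analysis}
We first record what the schedule achieves.

\begin{lemma}\label{lem:spread}
Let $\A$ be $F$-local, let $t'$ be a multiple of $N$, and let $t''\ge t'+N$. Let $G[t]$, $t'\le t\le t''$, be sets of behaving agents that contain all behaving leaders. Suppose that, for $t'\le t<t''$, a normal agent $i$ lies in $G[t+1]$ whenever $|W_i[t]\cap G[t]|\ge F+1$. Then $G[t'']=\V\setminus\A$.
\end{lemma}
\begin{proof}
Each $W_i[t]$ contains at least $F+1$ behaving agents. For the first schedule, induction shows that the behaving agents of layer $\ell$ lie in $G[t]$ for $t\ge t'+\ell$.

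For the second schedule, list the behaving leaders first. Then apply Definition \ref{def:rf} repeatedly to the set of unlisted normal agents, each time listing one that has $F+1$ listed in-neighbors. List $\A$ last. This ordering is in force for $n$ steps from some time $\bar t$ with $t'\le\bar t\le t'+N-n$. During these steps, the first $F+1$ members of $W_i[t]$ are behaving and precede $i$, for every normal $i$. By induction, the $k$th normal agent lies in $G[t]$ for $\bar t+k\le t\le\bar t+n$. Hence $G[\bar t+n]=\V\setminus\A$. This equality persists because each $W_i[t]$ contains $F+1$ behaving agents.
\end{proof}

We say that a memoryless law \emph{keeps formations at rest} if all normal inputs vanish at every state in formation, for every time, every $F$-local $\A$ and all adversarial signals.

\begin{theorem}\label{thm:disc}
Let $\D$ be an $(F+1)$-robust following graph and let $\A$ be $F$-local. The memoryless law \eqref{eq:snap}--\eqref{eq:fly} keeps formations at rest. From every initial state, each $i\in\N$ has $e_i[t]=0$ for all
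\[
t\ge\Big\lceil\frac{\nrm{e_i[0]}}{(1-\eps)u_M}\Big\rceil+2N+1 .
\]
On any other digraph, no memoryless law that keeps formations at rest guarantees convergence, even asymptotically.
\end{theorem}
\begin{proof}
If $F+1$ of $2F+1$ vectors coincide, their common value is the median. A behaving $j$ with $e_j\in\delta_0\Z^d$ contributes $-e_i-\delta_0\lfloor-e_i/\delta_0\rceil$ to \eqref{eq:snap}. Thus $F+1$ such agents in $W_i[t]$ put $e_i[t+1]$ in $\delta_0\Z^d$. By Lemma \ref{lem:spread}, $e_i[N]\in\delta_0\Z^d$ for all behaving $i$.

We claim that for $t\ge N$ every behaving agent has $e_i=\delta_0k_i+\delta_ia_i$ with $k_i,a_i\in\Z^d$. This holds at $t=N$, and behaving leaders always have $k_i=a_i=0$. Suppose it holds at $t$, and let $i$ be normal. Every behaving $j\in W_i[t]$ yields $k_{ij}=k_j-k_i$ and $a_{ij}=a_i$. Hence $\med_ja_{ij}=a_i$, and
\[
e_i[t+1]=\delta_0\Big(k_i+\med_jk_{ij}\Big)-\delta_i\lfloor(q_i-v_i)/\delta_i\rceil .
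\]
The median of an odd number of integers is an integer, so the claim follows.

The same formula shows that $k_i[t+1]=0$ whenever $F+1$ behaving members of $W_i[t]$ have $k_j[t]=0$. By Lemma \ref{lem:spread}, all $k_i$ vanish for $t\ge2N$. From then on, $q_i=-e_i$.

By \eqref{eq:round}, $\nrm{e_i[2N]}\le\nrm{e_i[0]}+\eps u_M$. Let $t\ge2N$. If $\nrm{e_i[t]}\le(1-\eps/2)u_M$, then $u_i=v_i=q_i$ and $e_i[t+1]=0$. Otherwise \eqref{eq:round} gives $\nrm{e_i[t+1]}\le\nrm{e_i[t]}-(1-\eps)u_M$. Since $\eps\le1-\eps$, the time bound follows. In formation all the medians vanish, and so do the inputs.

For the converse we adapt the necessity argument of \cite{YI24}. A law that keeps formations at rest gives $u_i=0$ whenever at most $F$ of the $y_{ij}$ are nonzero. Indeed, such a measurement arises in formation when those in-neighbors are the adversaries. Now let $\A$ and $S$ violate Definition \ref{def:rf}. Start all of $S$ at a common value $\tau\neq\tau_L$, and let the adversaries report $y_{ij}=0$ to $S$. Each member of $S$ sees at most $F$ nonzero vectors, so none of them ever moves.
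\end{proof}

Theorem \ref{thm:disc} also applies to continuous-time agents that hold their input over sampling periods of length $h$. Agent $i$ then arrives by time $\nrm{e_i(0)}/((1-\eps)u_M)+(2N+2)h$. As $\eps,h\to0$, this tends to its own minimum time.

\section{Lower Bounds}\label{sec:lower}

We return to continuous time. On acyclic digraphs, Theorem \ref{thm:main} is sharp in both the graph condition and the deadline.

\begin{theorem}\label{thm:sharp}
Let $\D$ be acyclic with at least one follower.

(a) If some follower has at most $2F$ in-neighbors, no controller guarantees convergence to formation for all $\tau_L$ and all $F$-local attacks.

(b) Otherwise, for every $R>0$, the infimum of the settling times that can be guaranteed for all $E\le R$ is $R/u_M$. It is the same for arbitrary controllers and for memoryless ones that are continuous in the measurements.
\end{theorem}
\begin{proof}
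(a) We use the standard indistinguishability argument. Split the in-neighbors of that follower $i$ into sets $P$ and $Q$ of size at most $F$. Take two executions without adversaries and with different values of $\tau_L$. In the first, make $Q$ adversarial and let it show $i$ its trajectories from the second. In the second, make $P$ adversarial and let it show $i$ its trajectories from the first. The adversaries act as before toward all other agents. Since $\D$ is acyclic, the in-neighbors of $i$ are unaffected. Started at the same point, agent $i$ receives the same signals in both cases, and it cannot converge to both values of $\tau_L$.

(b) The speed bound gives the lower bound. For the upper bound, delete the edges into leaders, and assign each agent to the layer given by the length of the longest path ending at it. This is an RDAG with parameter $2F+1$. For any $T>R/u_M$, apply Theorem \ref{thm:main}(a) with $\eps=\min\{1/2,\,1-R/(u_MT)\}$.
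\end{proof}

Call a controller \emph{hull-directed} if, at all times and for every $B\subset\V_i$ with $|B|\le F$, the input $u_i$ is a nonnegative combination of the vectors $y_{ij}$, $j\in\V_i\setminus B$. This covers steering, at any speed, toward a point that stays in the convex hull of the agent and its in-neighbors whichever $F$ in-neighbors are deleted. That is the principle of \cite{Park,Yan}.

\begin{theorem}\label{thm:hull}
Let $2F+1\le r\le(d+1)F$, $m\ge1$ and $R>0$. There are an RDAG with parameter $r$ and depth $m$, an initial state with $E=R$, and an $F$-local attack under which no hull-directed controller with $\nrm{u_i}\le u_M$ reaches formation before time $mR/u_M$.
\end{theorem}
\begin{proof}
We build a tree, starting from one normal agent in $\Sc_m$ with an error of norm $R$. Given a normal $i\in\Sc_\ell$, choose a basis $\beta_1,\dots,\beta_d$ of vectors of norm $R$ in which $e_i(0)$ has positive coordinates. Give $i$ a set of $r$ new in-neighbors. Of these, $F$ are adversarial leaders that report $y_{ij}=0$. The other $r-F\le dF$ are behaving agents of $\Sc_{\ell-1}$. Split them into groups $B_1,\dots,B_d$ of size at most $F$, some possibly empty. If $\ell\ge2$, the members of $B_c$ start with error $\beta_c$.

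We claim that each behaving $i\in\Sc_\ell$ keeps $e_i$ on the segment from $0$ to $e_i(0)$, and that $e_i(t)\ne0$ for $t<\ell R/u_M$. This is trivial for $\ell=0$. Assume it for layer $\ell-1$. Then $e_j=\rho_j\beta_c$ with $\rho_j\ge0$ for $j\in B_c$. Use coordinates in the basis $\beta_1,\dots,\beta_d$. Deleting $B_c$ gives
\[
u_i=\sum_j\lambda_j(e_j-e_i)=w-\kappa e_i,
\]
where $j$ runs over the behaving in-neighbors outside $B_c$, $\lambda_j\ge0$, and $\kappa=\sum_j\lambda_j$. The vector $w=\sum_j\lambda_je_j$ has nonnegative coordinates, and $w^c=0$. Thus $u_i^c=-\kappa e_i^c$. Since $c$ is arbitrary, every $|e_i^c|$ is nonincreasing.

While all coordinates of $e_i$ are positive, the same representation gives $u_i^c/e_i^c\le u_i^{c'}/e_i^{c'}$ for all $c,c'$. These ratios are therefore equal, and $w=0$. So $e_i$ moves along its segment, and it stays at $0$ if it gets there.

For $t<(\ell-1)R/u_M$ all $\rho_j$ are positive. Then $w=0$ forces every $\lambda_j=0$, so $u_i=0$. After that time, agent $i$ needs at least $R/u_M$ more to arrive. This proves the claim, and $\ell=m$ gives the theorem.
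\end{proof}

\section{Example}\label{sec:ex}
The network simulated in \cite{UGP} has $d=2$, $r=16$, $m=4$ and $u_M=1$. The condition $r\ge3F+1$ allows $F=5$, whereas Theorem \ref{thm:main} allows $F=7$. Take $F=7$, $T=10$ and $\eps=0.1$. Every initial state with $E\le9$ is in formation at time $10$, and each normal agent stays within $0.5$ of uniform straight-line motion. By Theorem \ref{thm:hull}, a hull-directed controller can need time $36$ on an RDAG with the same $d$, $r$, $m$ and $F$.

These figures are evaluations of the theorems, not simulations. Our formula gives $\omega\approx4\times10^{18}$ in this case. The constants show what is attainable and are not a practical tuning.

\section{Conclusion}\label{sec:conc}
On RDAGs with the optimal parameter $2F+1$, a memoryless feedback that is continuous in the measurements meets any deadline above the limit set by the speed bound. Byzantine agents, depth and dimension affect the gains but not the attainable time. In discrete time, exact arithmetic gives a similar guarantee for each agent, after a start-up delay, on all $(F+1)$-robust following graphs. It remains open whether the gains and the start-up delay can be made polynomial, whether the clock can be removed, and how measurement noise changes the minimum time.

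\end{document}
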